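# Limits of Revisit Avoidance for the (1+1) Evolutionary Algorithm and Randomized Local Search with Long-Term Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many fitness evaluations the (1+1) evolutionary algorithm (EA) and randomized local search (RLS) can save by storing evaluated points. Sung and Yuen (2011) bounded the saving for a memory that is cleared at every improvement. We allow any storage policy. Throughout, the initial point is uniform in $\{0,1\}^n$, only strict improvements are accepted, and the memory serves only to skip evaluations of stored points.

For RLS with room for $M$ points, consider the smallest ratio, over unimodal functions and policies, between the expected runtimes with and without memory. We show that it tends to $(1-2^{-k})/k$ whenever $n^k\ll M\ll n^{k+1}$ for a fixed integer $k\ge1$, and we find its order for all $n\le M\le 2^n$. The known limit of one half thus persists asymptotically for every subquadratic memory and fails for superquadratic memory.

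The (1+1) EA with standard mutation behaves differently. On every fitness function, unlimited memory improves the ratio achieved by the policy of Sung and Yuen by at most $O(n^{-1/2}\log^3 n)$, which is tight up to the logarithmic factor. On unimodal functions, the smallest ratio over all policies tends to $1-3/(2e)$.

**Keywords**

(1+1) EA, randomized local search, runtime analysis, long-term memory, tabu list.

## 1 Introduction

Randomized search heuristics often generate the same point more than once. When fitness evaluations are expensive, it pays to record evaluated points and skip them later. This idea appears in tabu search (Glover and Laguna, 1997) and in nonrevisiting genetic algorithms (Yuen and Chow, 2009). We ask how much it can save, and how much memory the saving requires.

The closest earlier work is that of Sung and Yuen (2011). Their algorithms store the points evaluated since the last improvement and forget all others. Let $T_{\mathrm m}$ and $T_0$ be the runtimes with and without this memory. Their main result (Theorem 14) bounds $E[T_{\mathrm m}]/E[T_0]$ from below in terms of the mutation probabilities. For RLS on unimodal functions, the ratio exceeds $1/2$ (their Theorem 9). For standard mutation, the bound covers all functions with a unique optimum, but its value is at most $(2/n)^n$. They left the analysis of longer-lived memory open.

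Later work has treated related questions. Carvalho Pinto and Doerr (2018) analyzed algorithms that do not evaluate copies of the parent. Rajabi and Witt (2021) studied local search that enlarges its neighborhood after a period of stagnation. Doerr and Winzen (2011) studied black-box complexity with restricted memory. We know of no general bound on the saving from a memory that survives improvements. The difficulty is that offspring of different parents may coincide, so the run cannot be analyzed one improvement at a time.

We extend the bounds of Sung and Yuen to every policy for skipping stored points, keeping their strict acceptance rule. For RLS on unimodal functions, the largest speedup is a staircase in the memory size $M$ (Theorem 2). Its first three steps are as follows.

| Memory size | $n\ll M\ll n^2$ | $n^2\ll M\ll n^3$ | $n^3\ll M\ll n^4$ |
|---|---|---|---|
| Limit of the largest speedup | $2$ | $8/3$ | $24/7$ |

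With unlimited memory, the largest speedup is $\Theta(n)$. An ordinary first-in, first-out tabu list attains all these values.

For standard mutation there is no staircase. On every function, unlimited memory saves only $O(n^{-1/2}\log^3n)E[T_0]$ more evaluations in expectation than the policy of Sung and Yuen (Theorem 4). Informally, parents with many common offspring are close to each other, so mutation can jump between them, and the run is then unlikely to visit them all. We make this precise with the sampling proof of the crossing lemma. As a consequence, we obtain the asymptotically optimal ratio over all policies for functions whose gaps are bounded by a constant (Theorem 5).

Section 2 defines the algorithms, and Section 3 develops the tools. Section 4 treats RLS on unimodal functions. Section 5 treats standard mutation and related operators on arbitrary functions. Section 6 concludes.

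## 2 Algorithms and Basic Properties

We maximize a function $f:\{0,1\}^n\to\mathbb R$. Let $d(x,y)$ be the Hamming distance, let $\mathcal R_b(x)=\{y:d(x,y)=b\}$, and let $t_+=\max\{t,0\}$. Asymptotic statements refer to $n\to\infty$, and $a\ll b$ means $a=o(b)$. Implied constants and $o(1)$ terms never depend on $f$ or on the storage policy.

DEFINITION 1: *A function has gap at most $g$ if every nonoptimal point has a strictly better point within distance $g$. It is unimodal if it has gap at most one and a unique global maximum.*

Our mutation operators are unbiased in the sense of Lehre and Witt (2012): they generate $y$ from $x$ with a probability $P(x,y)=p_{d(x,y)}$ that depends only on the distance. RLS uses $p_1=1/n$ and $p_d=0$ for $d\neq1$. Standard mutation uses $p_d=n^{-d}(1-1/n)^{n-d}$.

**The (1+1) EA with Storage Policy $\pi$**

1. Draw $x$ uniformly from $\{0,1\}^n$, evaluate it, and let $\mathcal S:=\{x\}$.
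2. Generate $y$ from $x$. If $y\in\mathcal S$, discard it and repeat this step.
3. Evaluate $y$. If $f(y)>f(x)$, let $x:=y$.
4. Let $\pi$ replace $\mathcal S$ by a subset of $\mathcal S\cup\{y\}$, and go to step 2.

The run ends when $x$ is optimal. The runtime $T_\pi$ counts all evaluations except the initial one. A policy has *size* $M$ if $|\mathcal S|\le M$ at all times. It is otherwise arbitrary and may depend on $f$.

We use four particular policies:

- Storing nothing, not even the initial point, gives the runtime $T_0$.
- Storing everything gives $T_\infty$.
- The policy m of Sung and Yuen stores every evaluated point, but resets $\mathcal S$ to $\{y\}$ when $y$ is accepted.
- The *list of length $M$* holds the points of the last $M$ evaluations.

A stored point is never better than the current point. We may therefore run all policies on the same sequence of generated points, and then $T_\infty\le T_\pi\le T_0$.

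Let $q(x)$ be the probability of generating a strictly better point from $x$. We always assume that $q(x)>0$ for nonoptimal $x$. This holds for RLS on unimodal functions and for standard mutation on all functions. Put $\tau(x)=1/q(x)$ for nonoptimal $x$, and $\tau(x)=0$ for optimal $x$.

The successive current points $X_0,\dots,X_L$ form the *trajectory*, and we call them *visited*. The trajectory is a Markov chain with transition probabilities

$$Q(x,y)=\begin{cases}\tau(x)P(x,y)&\text{if } f(y)>f(x),\\0&\text{otherwise.}\end{cases}$$

For $i<L$, *stage $i$* consists of the iterations with parent $X_i$. The next lemma records the calculation behind Theorem 14 of Sung and Yuen (2011).

LEMMA 1: *Given the trajectory, the stages are independent, and stage $i$ has expected length $\tau(X_i)$. A point $y$ with $f(y)\le f(X_i)$ is generated in stage $i$ with probability $\lambda/(1+\lambda)$, where $\lambda=\tau(X_i)P(X_i,y)$.*

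PROOF: A stage at $x$ consists of rejected points $y_1,\dots,y_r$ and an accepted point $z$ with probability $P(x,y_1)\cdots P(x,y_r)q(x)\cdot Q(x,z)$. Hence the rejected sequence is independent of $z$ and of all later stages. The length is geometric with mean $\tau(x)$. The point $y$ precedes all better points with probability $P(x,y)/(P(x,y)+q(x))$. □

In particular,

$$E[T_0]=E\sum_{i<L}\tau(X_i)=\sum_c\tau(c)\Pr\{c\text{ is visited}\}\ge E[L].\tag{1}$$

Expressing runtimes through visit probabilities is also the basis of the method of Doerr and Kötzing (2021).

## 3 Four Useful Lemmas

The first three lemmas hold for every unbiased operator and every initial distribution. For $\Delta\ge1$, put $K(\Delta)=2\ln(2\Delta)>1$. For a point $c$, put

$$H_c=\sum_{i:\,f(X_i)<f(c)}\ \sum_{z:\,f(z)\ge f(c)}Q(X_i,z).$$

LEMMA 2:

*(a) For every point $c$, we have $E[e^{H_c/2}]\le2$.*

*(b) If a random variable $Z$ satisfies $E[e^{Z/2}]\le2$, then for every event $\mathcal E$ and every $\Delta\ge1$,*

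$$E[Z\mathbf 1_{\mathcal E}]\le K(\Delta)\Pr\{\mathcal E\}+1/\Delta.$$

PROOF: (a) We use downward induction on the fitness of the initial point $x$. If $f(x)\ge f(c)$, then $H_c=0$. Otherwise, let $\eta$ be the probability that the first move reaches fitness at least $f(c)$. Then

$$E[e^{H_c/2}]\le e^{\eta/2}\bigl(\eta+2(1-\eta)\bigr)=2e^{\eta/2}(1-\eta/2)\le2.$$

(b) Since $t\le e^{t/2}$ for all real $t$, we have $Z\le K(\Delta)+e^{Z/2}/(2\Delta)$. Take expectations on $\mathcal E$. □

The next lemma limits the number of close pairs on the trajectory. Part (b) adapts the sampling proof of the crossing lemma of Ajtai et al. (1982) and Leighton (1983). That proof is due to Chazelle, Sharir, and Welzl (see Aigner and Ziegler, 2018).

LEMMA 3: *Let $d\ge1$ with $p_d>0$, and let $h\ge1$. Put $w(x)=\min\{\tau(x),h\}$, $\Delta=h/p_d$, $K=K(\Delta)$, and*

$$W_{d,h}=\sum_{i<j<L:\ d(X_i,X_j)=d}w(X_i)w(X_j).$$

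*(a) $E[W_{d,h}]\le (K+1)E[T_0]/p_d$.*

*(b) $E[W_{d,h}]\le5\max\{h,\sqrt{2K\Delta}\}\,E[T_0]$.*

PROOF: Write $W=W_{d,h}$ and $w_i=w(X_i)$. We will use $\binom ndp_d\le1$.

(a) Fix a point $c$, and let $\sigma_c$ be the first index at which the trajectory lies in $\mathcal R_d(c)$, or $\infty$ if there is none. If $c=X_j$, then each earlier $X_i\in\mathcal R_d(c)$ satisfies $p_dw_i\le Q(X_i,c)$. The sum of these terms is therefore at most the value of $H_c$ for the chain restarted at $\sigma_c$.

Apply Lemma 2 to the restarted chain and the event that it visits $c$. Multiplying by $w(c)$ and summing gives

$$p_dE[W]\le\sum_cw(c)\Bigl(K\Pr\{c\text{ is visited}\}+\Pr\{\sigma_c<L\}/\Delta\Bigr).$$

We have $\sum_c\Pr\{\sigma_c<L\}\le\binom ndE[L]\le E[T_0]/p_d$. The claim follows from $w(c)\le h$ and Equation (1).

(b) Regard the pairs $(i,j)$ counted by $W$ as edges of a graph on $\{0,\dots,L-1\}$. Two edges $(i,j)$ and $(i',j')$ *cross* if $i<i'<j<j'$. Let $C$ be the sum of $w_iw_jw_{i'}w_{j'}$ over all crossings.

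Fix the trajectory and a number $0<\theta\le1/h$. Keep each vertex $i$ independently with probability $\theta w_i$, and then delete one edge from each surviving crossing. The remaining graph is outerplanar, so it has at most twice as many edges as vertices. Averaging over the choice of vertices gives

$$\theta^2W\le2\theta\sum_{i<L}w_i+\theta^4C.\tag{2}$$

To bound $C$, fix an edge $(i,j)$. Every edge $(i',j')$ satisfies $w_{i'}w_{j'}\le\tau(X_{i'})h=\Delta Q(X_{i'},X_{j'})$. If $i<i'<j<j'$, then $f(X_{i'})<f(X_j)<f(X_{j'})$. The sum of $w_{i'}w_{j'}$ over these edges is thus at most $\Delta$ times the value of $H_{X_j}$ for the chain restarted at $X_i$.

Let $\Pr_a$ refer to the chain started at $a$. The Markov property and Lemma 2 give

$$\begin{aligned}E[C]&\le\Delta\sum_a\Pr\{a\text{ is visited}\}\sum_{c\in\mathcal R_d(a)}w(a)w(c)\Bigl(K\Pr\nolimits_a\{c\text{ is visited}\}+\frac1\Delta\Bigr)\\&\le\Delta K\,E[W]+\Delta E[T_0],\end{aligned}$$

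where we used $\sum_{c\in\mathcal R_d(a)}w(c)\le h\binom nd\le\Delta$. Now take $1/\theta=\max\{h,\sqrt{2K\Delta}\}$ in Equation (2). We obtain

$$E[W]\le \frac{2E[T_0]}{\theta}+\frac{E[W]}2+\frac{E[T_0]}{2K},$$

and hence $E[W]\le5E[T_0]/\theta$. □

An offspring may also coincide with a former parent. The following lemma controls such coincidences.

LEMMA 4: *Let $b\ge1$, let $J\le L$ be a stopping time of the trajectory, and let $w:\{0,1\}^n\to[0,1]$. Fix a set of ordered pairs of points, called marked moves. For $j<J$, put*

$$\begin{aligned}N_j&=\bigl|\{i<j:(X_i,X_{i+1})\text{ is marked and }X_{i+1}\in\mathcal R_b(X_j)\}\bigr|,\\G_j&=\sum_{i<j}\ \sum_{y\in\mathcal R_b(X_j):\ (X_i,y)\text{ marked}}Q(X_i,y).\end{aligned}$$

*Then*

$$E\sum_{j<J}w(X_j)N_j\le E\sum_{j<J}w(X_j)\bigl(2G_j+1+K(n^{2b})\bigr)+n^{-b}E[J].$$

PROOF: Fix $c$, and let $\sigma_c$ be the first index at which the trajectory lies in $\mathcal R_b(c)$. Let $I_i$ indicate that the move from $X_i$ is marked and ends in $\mathcal R_b(c)$. Let $\eta_i$ be its conditional probability given $X_i$, and put

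$$Z=\sum_{i\ge\sigma_c:\ f(X_i)<f(c)}(I_i-2\eta_i).$$

Since $(1+(\sqrt e-1)\eta)e^{-\eta}\le1$, conditioning on one move at a time shows that $e^{Z/2}$ has expectation at most one, given the trajectory up to $\sigma_c$.

Suppose that $c=X_j$ with $j<J$. If $\sigma_c>j$, then $N_j=0$. Otherwise $N_j-2G_j\le1+Z$, where the term 1 accounts for the move into $X_{\sigma_c}$.

On $\{\sigma_c<J\}$, apply Lemma 2(b) conditionally on the trajectory up to $\sigma_c$, with $\Delta=n^{2b}$ and the event that $c=X_j$ for some $\sigma_c<j<J$. The expected contribution of $c$ to $\sum_{j<J}w(X_j)(N_j-2G_j)$ is then at most

$$w(c)\bigl(1+K(n^{2b})\bigr)\Pr\{c=X_j\text{ for some }j<J\}+n^{-2b}\Pr\{\sigma_c<J\}.$$

Sum over $c$ and use $\sum_c\Pr\{\sigma_c<J\}\le n^bE[J]$. □

The last lemma is an unbalanced isoperimetric inequality. Its proof splits the cube along a coordinate, as in classical proofs of the edge-isoperimetric inequality (e.g., Hart, 1976).

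LEMMA 5: *Let $k$ and $B$ be positive integers. Let $s:\{0,1\}^n\to[0,1]$ satisfy $\sum_xs(x)\le B$, and put $u(y)=\sum_{x\in\mathcal R_1(y)}s(x)$. Then*

$$\sum_y(u(y)-k)_+\le2kB^{1/k}\sum_xs(x).$$

PROOF: First let $s$ be the indicator of a set $A$ of size $N$, and denote the left side by $\Phi_k(A)$. We prove $\Phi_k(A)\le2kN^{1+1/k}$ by induction on $N$, for all $k$ and $n$ together. For $N\le1$, the left side is zero.

Otherwise, split the cube along a coordinate that is not constant on $A$. This gives sections $A_0,A_1\subseteq\{0,1\}^{n-1}$, say of sizes $a\ge b\ge1$. The half containing $A_0$ contributes at most $\Phi_k(A_0)+b$. The other half contributes at most $\Phi_k(A_1)+a$. If $k\ge2$, it also contributes at most $\Phi_{k-1}(A_1)$, because each point has only one neighbor in the opposite half.

Suppose that $b\ge N^{1-1/k}$, which always holds for $k=1$. Since $2k(1-2^{-1/k})\ge1$ and $bN^{1/k}\ge N$,

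$$\Phi_k(A)\le2kaN^{1/k}+2kb(N/2)^{1/k}+N\le2kN^{1+1/k}.$$

In the remaining case, $k\ge2$ and $b^{1/(k-1)}\le N^{1/k}$. Hence

$$\Phi_k(A)\le2kaN^{1/k}+b+2(k-1)bN^{1/k}\le2kN^{1+1/k}.$$

Since $B$ is an integer, a general $s$ is a convex combination of indicators of sets of size at most $B$. The left side of the claimed inequality is convex in $s$, and the right side is linear. □

## 4 Unimodal Functions

In this section the algorithm is RLS. Put $c_k=(1-2^{-k})/k$.

### 4.1 The LayerPath Function

We construct a long path function, in the sense of Horn et al. (1994), on which most offspring have $k$ possible parents. We use two known facts.

- The $r$-cube contains an induced path $z_1,\dots,z_\ell$ with $\ell\ge\gamma_02^r$, for an absolute constant $\gamma_0>0$ (Evdokimov, 1969; Abbott and Katchalski, 1988).
- The subsets of a given size of a finite set can be listed so that consecutive subsets differ by exchanging one element (Nijenhuis and Wilf, 1978).

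THEOREM 1: *Let $2\le k\le n/32$ and $r\le3\log_2n$ be integers with $\binom r{\lfloor r/2\rfloor}\ge4k+1$. For large $n$, there is a unimodal function* LAYERPATH *on which RLS with a list $\pi$ of any length $M\ge C_0n2^r\binom n{k-1}$ satisfies*

$$\frac{E[T_\pi]}{E[T_0]}\le(1+o(1))c_k+O\Bigl(\frac1n+\frac r{2^r}\Bigr).$$

*Here $C_0$ is an absolute constant, and the estimates are uniform in $k$ and $r$.*

PROOF: Divide the coordinates into $m=n-r-6$ data bits, $r$ control bits, four tag bits, and two guard bits. We identify the data bits with a subset of $\{1,\dots,m\}$.

*The path.* First consider only the control and tag bits. A *left port* is a point $(z,0000)$ with $d(z,z_1)=\lfloor r/2\rfloor$. A *right port* is a point $(z,1111)$ with $d(z,z_\ell)=\lfloor r/2\rfloor$. No two ports are adjacent.

The *route* from a left port to a right port follows a shortest path to $(z_1,0000)$, continues through

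$$(z_1,1000),\ (z_1,1100),\ (z_2,1100),\ \dots,\ (z_\ell,1100),\ (z_\ell,1110),\ (z_\ell,1111),$$

and follows a shortest path to the right port. A route is an induced path, and its only ports are its ends.

List the data sets of size $k-1$ as $A_1,\dots,A_N$, where $N=\binom m{k-1}$, so that each $U_i=A_i\cup A_{i+1}$ has size $k$. Choose ports $\omega_0,\dots,\omega_N$, alternately left and right, such that

$$\omega_i\ne\omega_j\quad\text{whenever }1\le i<N,\ j\ne i,\text{ and }U_i\text{ contains }A_j\text{ or }A_{j+1}.\tag{3}$$

To see that this is possible, note that each $i$ imposes at most $2k$ constraints. Every nonempty set of indices therefore has a member involved in at most $4k$ constraints within that set. There are at least $4k+1$ ports on each side, so a greedy choice in a suitable order succeeds.

Let $\Pi_j$ be the route between $\omega_{j-1}$ and $\omega_j$, directed toward $\omega_j$. Let $\Gamma$ be the concatenation

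$$\{A_1\}\times\Pi_1,\ (U_1,\omega_1),\ \{A_2\}\times\Pi_2,\ (U_2,\omega_2),\ \dots,\ \{A_N\}\times\Pi_N.$$

We check that $\Gamma$ is an induced path. Points with different data sets $A_j$ have distance at least two. The points $(U_i,\omega_i)$ are distinct by Equation (3). They are pairwise nonadjacent, since their data sets have equal size and no two ports are adjacent. Finally, if $(U_i,\omega_i)$ is adjacent to a point of $\{A_j\}\times\Pi_j$, then that point is $(A_j,\omega_i)$, with $A_j\subset U_i$ and $\omega_i\in\{\omega_{j-1},\omega_j\}$. Equation (3) forces $i\in\{j-1,j\}$, so the two points are consecutive.

*The function.* Let $x_0$ be the first point of $\Gamma$. Adding the guard bits, form the induced path

$$(x_0,00),\ (x_0,01),\ \Gamma\times\{11\},$$

and give its points the values $0,1,2,\dots$ in order. Off the path, put

$$f(x,00)=-d(x,x_0),\qquad f(x,01)=f(x,10)=-n,\qquad f(x,11)=-n-1.$$

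Every point except the end of the path has a better neighbor, so $f$ is unimodal. Every nonoptimal path point has $\tau=n$. Off the path, a run has at most two stages with nonzero guard and at most one stage for each value of $d(x,x_0)$ with guard $00$. These stages take $O(n\log n)$ expected iterations in total.

With probability $1-o(1)$, the initial data set has more than $k+1$ elements. In that case only guard flips are accepted until the guard is $00$. The run then enters the path at its first point and follows all of it. Hence $E[T_0]\ge(1-o(1))nN\ell$.

*The evaluations.* The path has $O(2^rN)$ points. For a suitable $C_0$, at most $M$ different points can be generated once the path is reached, so none is evaluated twice from then on.

Call the $N\ell$ path points with tag $1100$ *core points*. The other $O(rN)$ path points have $O(nrN)$ neighbors. Now consider points whose only neighbors on the path are core points. At most $N\ell$ of them have data size $k-2$, and at most $2^{r+6}N$ have data size $k-1$.

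The rest have data size $k$, and there are at most $\binom mk\ell\le nN\ell/k$ of them. Each has exactly $k$ neighbors on the path. By Lemma 1, it is generated from the path with probability at most $1-2^{-k}$. Thus

$$E[T_\pi]\le c_knN\ell+O(nrN+2^rN+n\log n).$$

The result follows from $\ell\ge\gamma_02^r$ and $N\ge m$. □

### 4.2 General Case

Let $\rho_n(M)$ be the infimum of $E[T_\pi]/E[T_0]$ for RLS, over all unimodal functions and all policies of size $M$.

THEOREM 2: *In (a) and (b), let $k\ge1$ be a fixed integer.*

*(a) If $M\ll n^{k+1}$, then $\rho_n(M)\ge c_k-o(1)$.*

*(b) If $M\gg n^k$, then $\rho_n(M)\le c_k+o(1)$.*

*(c) Uniformly for $n\le M\le2^n$, we have $\rho_n(M)=\Theta(1/\kappa)$, where*

$$\kappa=\frac{\log_2M}{\log_2(2n/\log_2M)}.$$

*The upper bounds in (b) and (c) are attained by the list of length $M$.*

A quantity like $\kappa$ also governs the number of pairs at distance two in a subset of the cube (Rashtchian and Raynaud, 2019). For the lower bounds, we cut the run into windows and charge the memory once per window. This device is familiar from input/output complexity (Hong and Kung, 1981).

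PROOF: We begin with estimates shared by (a) and (c). For nonoptimal $x$, put $s(x)=\tau(x)/n$. This is the reciprocal of the number of better neighbors, so $1/n\le s(x)\le1$.

Fix an integer $B\ge2$, and group consecutive stages into *windows*. A window closes when the sum $S$ of $s(X_i)$ over its stages exceeds $B-1$, or when the run ends. Thus $S\le B$. By Equation (1), the sum of $nS$ over all windows has expectation $E[T_0]$.

Let $D$ be the number of distinct points generated in a window. Each of them is evaluated in that window unless it was stored at its start. The first window starts with at most one stored point and the others with at most $M$. Every window but the last has $S>B-1$, so

$$T_\pi+1\ge\sum_{\text{windows}}\Bigl(D-\frac{MS}{B-1}\Bigr).\tag{4}$$

Also $E[T_0]\ge E[T_\pi]\ge E[L]\ge n/2$, because the initial point has expected distance $n/2$ from the optimum.

By the strong Markov property, it suffices to compare $E[D]$ with $E[nS]$ for one window with an arbitrary nonoptimal starting point. Write its trajectory as $X_0,\dots,X_J$, and put

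$$u(y)=\sum_{i<J:\ X_i\in\mathcal R_1(y)}s(X_i).$$

For any integer $k\geq 1$, Lemma 5 gives

$$\Phi:=\sum_y(u(y)-k)_+\le2kB^{1/k}S.\tag{5}$$

Let $u^-(y)$ be the part of $u(y)$ coming from indices with $f(y)\le f(X_i)$. Then $\sum_yu(y)=nS$ and $\sum_yu^-(y)=nS-J$.

Let $Y$ be the set of points rejected in the window, whether evaluated or not. We have $1+s\ge2^s$ for $0\le s\le1$, and $1-2^{-t}$ is concave and increasing. Lemma 1 therefore gives

$$\Pr\{y\in Y\mid\text{trajectory}\}\ge1-2^{-u^-(y)}\ge c_k\min\{u^-(y),k\}\ge c_k\bigl(u^-(y)-(u(y)-k)_+\bigr).$$

Summing over $y$ and using $c_k\le1$, we obtain

$$E\bigl[|Y|+J\bigr]\ge c_kE[nS-\Phi].\tag{6}$$

Moreover, $D=|Y|+J-V$, where $V=|Y\cap\{X_1,\dots,X_J\}|$.

(a) Fix $0<\varepsilon<1$ and take $B=\lceil M/(\varepsilon n)\rceil+1=o(n^k)$. Equation (5) gives $\Phi\le o(n)S$. It remains to bound $V$.

Call a point $x$ *quick* if $s(x)\le1/(\varepsilon n)$, and mark all moves that start at quick points. At most $\varepsilon nS$ stages of the window have a parent that is not quick. A point $X_{i+1}$ can be rejected only in a later stage $j$ with $X_{i+1}\in\mathcal R_1(X_j)$. Given the trajectory, this has probability at most $s(X_j)$ for each such $j$. In the notation of Lemma 4 with $b=1$,

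$$E[V]\le\varepsilon E[nS]+E\sum_{j<J}s(X_j)N_j.$$

Let $u'(y)$ be the part of $u(y)$ coming from quick points. Then $\sum_{j<J}s(X_j)G_j\le\sum_yu(y)u'(y)$. Since $J\le nS$, Lemma 4 with $w=s$ yields

$$E[V]\le(\varepsilon+o(1))E[nS]+2E\sum_yu(y)u'(y).\tag{7}$$

Apply Lemma 5 to the weights $s/\varepsilon$ on the quick parents of the window. For large $n$ these weights are at most one, and their sum is at most $\lceil B/\varepsilon\rceil=o(n^k)$. It follows that $\sum_y(u'(y)-k\varepsilon)_+\le o(n)S$.

Since $u'\le1/\varepsilon$, we have pointwise

$$uu'\le k\varepsilon u+k(u'-k\varepsilon)_++(u-k)_+/\varepsilon.$$

Hence $\sum_yu(y)u'(y)\le(k\varepsilon+o(1))nS$. Equations (6) and (7) now give

$$E[D]\ge\bigl(c_k-(2k+1)\varepsilon-o(1)\bigr)E[nS].$$

As $M/(B-1)\le\varepsilon n$, Equation (4) gives $\rho_n(M)\ge c_k-(2k+2)\varepsilon-o(1)$. Let $\varepsilon$ tend to zero.

(b) For $k\ge2$, apply Theorem 1 with $r\to\infty$ so slowly that $r\le3\log_2n$ and $C_02^rn^k\le M$.

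For $k=1$, a list of length at least $n$ never evaluates a point twice in one stage, so $T_\pi\le T_{\mathrm m}$. On the unimodal function LEADINGONES, $E[T_{\mathrm m}]=n(n+1)/4$ and $E[T_0]=n^2/2$ (Sung and Yuen, 2011, Theorem 8).

(c) Put $z=2n/\log_2M\ge2$. Then $M=z^\kappa$, $n/\kappa=(z\log_2z)/2$, and $1\le\kappa\le n$ for large $n$.

For the lower bound, take $B=16M+1\le M^2$. If $z\ge64$, let $k=\lceil4\kappa\rceil\le5\kappa\le n$. Then

$$2kB^{1/k}\le10\kappa\sqrt z=\frac{20n}{\sqrt z\log_2z}\le\frac n2.$$

If $z<64$, let $k=n\le192\kappa$, so that $\Phi=0$. In both cases $\Phi\le nS/2$.

We have $D\ge(|Y|+J)/2$ and $c_k\ge1/(2k)$, so Equation (6) gives $E[D]\ge E[nS]/(8k)$. Also $MS/(B-1)=S/16\le nS/(16k)$. Equation (4) then gives $2E[T_\pi]\ge E[T_0]/(16k)$, with $k=O(\kappa)$.

The upper bound is trivial for $\kappa<64$. For $\kappa\ge64$ and large $n$, we have $M\ge n^5$. Take $k=\lfloor\kappa/32\rfloor$ and $r=\lceil2\log_2n\rceil$. Since $(en/t)^t$ increases for $0<t\le n$,

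$$\binom n{k-1}\le\Bigl(\frac{32en}\kappa\Bigr)^{\kappa/32}=(16ez\log_2z)^{\kappa/32}\le z^{\kappa/4}=M^{1/4}.$$

The list required by Theorem 1 has length $O(n^3M^{1/4})$, which is at most $M$ for large $n$. Thus $\rho_n(M)=O(1/k+1/n)=O(1/\kappa)$. □

## 5 A Unified Framework for Global Mutation

The stages of RLS can overlap heavily because RLS cannot jump between parents at distance two. We now consider operators that can.

DEFINITION 2: *A family of unbiased operators, one for each $n$, is global if $\binom ndp_d\to\mu_d$ for every fixed $d\ge0$, where $\sum_{d\geq 0}\mu_d=1$ and $\mu_d>0$ for all $d\ge1$.*

Standard mutation is global, with $\mu_d=1/(e\,d!)$. So are bitwise mutation with rate $\chi/n$ for constant $\chi>0$ and the heavy-tailed operator of Doerr et al. (2017). Constants in this section may depend on the family.

We need one observation about the function $-d(x,x_0)$, where $x_0$ is fixed. At distance $j$ from $x_0$ we have $q\ge jp_1$, so the expected runtime is $O(n\log n)$. By symmetry, each $y\in\mathcal R_d(x_0)$ therefore satisfies

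$$\Pr\{y\text{ is the initial point or is generated}\}\le O(n\log n)\Big/\binom nd.\tag{8}$$

### 5.1 The Zigzag Function

Let $e_i$ be the $i$th unit vector, and let $D=\lfloor\gamma\sqrt n\rfloor$ for a small constant $\gamma>0$. The function ZIGZAG gives the values $0,1,\dots,2D-2$ to the path

$$e_1,\ e_1+e_2,\ e_2,\ e_2+e_3,\ \dots,\ e_{D-1}+e_D,\ e_D,$$

and the value $-d(x,e_1)$ to every other point $x$. It is unimodal.

THEOREM 3: *For a global family and sufficiently small $\gamma$, the runtimes on* ZIGZAG *satisfy $E[T_0]=\Theta(n^{3/2})$ and*

$$E[T_{\mathrm m}]-E[T_\infty]=\Omega(n^{-1/2})E[T_0].$$

PROOF: The stages off the path take $O(n\log n)$ expected iterations. All path points after the second have distance two or three from $e_1$. By Equation (8), the run enters the path at one of its first two points with probability $1-o(1)$.

A nonoptimal path point has one better point at distance one. It has at most $2D$ other better points, all at distance two, three, or four. Hence $\tau=(1-O(D/n))/p_1$ on the path, and each move skips a path point with probability $O(D/n)$. For small $\gamma$, with probability at least $1/3$ the run visits all path points from the second onward. This proves $E[T_0]=\Theta(n^{3/2})$.

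Condition on such a trajectory. There are $\Omega(n)$ points $e_i+e_j$ with $2\le i$ and $i+2\le j<D$, all off the path. By Lemma 1, each is generated both from $e_i$ and from $e_j$ with probability $1/4-o(1)$. Policy m then evaluates it at least twice, so $E[T_{\mathrm m}-T_\infty]=\Omega(n)$. □

### 5.2 General Case

For standard mutation, ZIGZAG is extremal up to a logarithmic factor. The next theorem does not assume unimodality.

THEOREM 4:

*(a) For standard mutation and every fitness function,*

$$0\le E[T_{\mathrm m}]-E[T_\infty]\le O\Bigl(\frac{\log^3n}{\sqrt n}\Bigr)E[T_0].$$

*(b) For every global family, $E[T_{\mathrm m}]-E[T_\infty]\le o(1)E[T_0]$, uniformly over all functions with $q>0$ at nonoptimal points.*

PROOF: Let $R=o(\log n)$ be a positive integer such that $p_d=\Theta(n^{-d})$ uniformly for $1\le d\le2R$. Let $\delta$ be the probability that a mutation flips more than $R$ bits. We prove that

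$$E[T_{\mathrm m}]-E[T_\infty]\le\Bigl(\delta+O\bigl(R^{5/2}\sqrt{(\log n)/n}\bigr)\Bigr)E[T_0].\tag{9}$$

*Reduction to overlaps.* Put $v_b(x)=\min\{1,\tau(x)p_b\}$. Let $v(x,y)=v_{d(x,y)}(x)$ if $1\le d(x,y)\le R$, and let $v(x,y)=0$ otherwise. Define

$$\Psi=\sum_{i<j<L}\sum_yv(X_i,y)v(X_j,y).$$

Let $\nu_y$ be the number of evaluations of $y$ under policy m, including the initial evaluation. Then $T_{\mathrm m}-T_\infty=\sum_y(\nu_y-1)_+$.

Disregard all evaluations of offspring obtained by flipping more than $R$ bits. Each omission lowers this sum by at most one, and by Wald's identity there are at most $\delta E[T_0]$ of them in expectation. What remains of the sum is at most the number of pairs of remaining evaluations of the same point.

In such a pair, the later evaluation is a rejection. Policy m never evaluates the current parent, and it evaluates no point twice in one stage. By Lemma 1, the expected number of pairs of two rejections is therefore at most $E[\Psi]$.

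In every other pair, the earlier evaluation is the initial one or an acceptance. Mark the moves that flip at most $R$ bits. Let $N_j^{(b)}$ and $G_j^{(b)}$ be the quantities of Lemma 4 for distance $b$, with $J=L$. The expected number of these pairs is at most

$$\sum_{b=1}^RE\sum_{j<L}v_b(X_j)\bigl(N_j^{(b)}+1\bigr).$$

A marked move satisfies $Q(x,y)\le v(x,y)$, so $\sum_b\sum_jv_b(X_j)G_j^{(b)}\le\Psi$. By Lemma 4 with $w=v_b$ and Equation (1), the last display is at most

$$2E[\Psi]+\sum_{b=1}^R\Bigl(\bigl(2+K(n^{2b})\bigr)p_b+n^{-b}\Bigr)E[T_0].$$

Altogether,

$$E[T_{\mathrm m}]-E[T_\infty]\le3E[\Psi]+\Bigl(\delta+O\Bigl(\frac{\log n}n\Bigr)\Bigr)E[T_0].\tag{10}$$

*Bounding the overlaps.* Classify the nonzero terms of $\Psi$ by $a=d(X_i,y)$, $b=d(X_j,y)$, and the number $t$ of positions in which $y$ differs from both parents. There are $O(R^3)$ classes. Within a class, the parents have distance $d=a+b-2t$, where $1\le d\le2R$. Each pair of parents accounts for at most $\binom d{a-t}n^t$ points $y$.

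Put $h=\max\{1/p_a,1/p_b\}$. Then $v_a(x)\le p_a\min\{\tau(x),h\}$, and likewise for $b$. The class therefore contributes at most

$$\binom d{a-t}n^tp_ap_b\,E[W_{d,h}]=O\Bigl(\binom d{a-t}n^{-d-t}\Bigr)E[W_{d,h}]$$

to $E[\Psi]$. In Lemma 3 we have $K=O(R\log n)$. Note also that $\binom d{a-t}\le4^R=n^{o(1)}$.

If $t\ge1$, Lemma 3(a) bounds the contribution by $n^{-1+o(1)}E[T_0]$.

If $t=0$, put $a_0=\min\{a,b\}$. Then $h=\Theta(n^{d-a_0})$ and $\Delta=\Theta(n^{2d-a_0})$. Lemma 3(b) bounds the contribution by

$$O\Bigl(\binom d{a_0}n^{-a_0/2}\sqrt{R\log n}\Bigr)E[T_0].$$

For $a_0\ge2$, this is again at most $n^{-1+o(1)}E[T_0]$. At most $2R$ classes have $t=0$ and $a_0=1$, and in each of them $\binom d{a_0}\le2R$. Summing over all classes gives

$$E[\Psi]\le O\bigl(R^{5/2}\sqrt{(\log n)/n}\bigr)E[T_0].$$

Together with Equation (10), this proves Equation (9).

(a) Standard mutation satisfies $n^{-d}/e\le p_d\le n^{-d}$ for $1\le d\le n$. Take $R=\lceil\ln n/\ln\ln n\rceil$. Then

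$$\delta\le\binom n{R+1}n^{-R-1}\le\frac1{(R+1)!}=n^{-1+o(1)},$$

and Equation (9) gives the claim.

(b) Every fixed $R$ is admissible, and $\delta\to\sum_{d>R}\mu_d$. Let first $n$ and then $R$ tend to infinity. □

### 5.3 Functions with Bounded Gaps

Theorem 4 reduces arbitrary policies to policy m, for which a stagewise calculation suffices. Put

$$\beta_g=\frac{\mu_g}2+\sum_{d>g}\mu_d.$$

THEOREM 5: *Fix a global family and an integer $g\ge1$. The infimum of $E[T_\pi]/E[T_0]$, over all nonconstant functions of gap at most $g$ and all policies of any size, tends to $\beta_g$. Policy m attains this limit. For $g=1$, it does so on a unimodal function.*

PROOF: By Lemma 1, the expected number of evaluations by policy m in a stage at $x$ is

$$1+\sum_{y\ne x:\ f(y)\le f(x)}\frac{\tau(x)P(x,y)}{1+\tau(x)P(x,y)}.$$

The values $\tau(x)P(x,y)$ sum to one over the better points $y$. This number therefore lies between $\tau(x)\psi(\tau(x))$ and $1+\tau(x)\psi(\tau(x))$, where

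$$\psi(t)=\sum_{d=1}^n\frac{\binom ndp_d}{1+tp_d}.$$

The function $\psi$ is decreasing. If $t=(1+o(1))/p_g$, then $tp_d$ tends to $\infty$, $1$, or $0$ according as the fixed integer $d$ is less than, equal to, or greater than $g$. Since $\sum_d\mu_d=1$, the tails of the sum are uniformly small, and $\psi(t)\to\beta_g$.

On a function of gap at most $g$, we have $\tau\le1/p_g$ for large $n$. Hence $E[T_{\mathrm m}]\ge(\beta_g-o(1))E[T_0]$. By Theorem 4 and $T_\pi\ge T_\infty$, the same bound holds for every policy.

For the converse, it suffices to find a function on which stages with $\tau=(1+o(1))/p_g$ account for a $1-o(1)$ fraction of $E[T_0]$. For $g=1$, ZIGZAG has this property by the proof of Theorem 3.

For $g\ge2$, take $-d(x,x_0)$ and raise the value of one point of $\mathcal R_g(x_0)$ to $1$. This function has gap at most $g$. By Equation (8), the run visits $x_0$ with probability $1-o(1)$. There $\tau=1/p_g=\Theta(n^g)$, while all other stages take $O(n\log n)$ expected iterations. □

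COROLLARY 1: *Under standard mutation, every policy satisfies*

$$E[T_\pi]\ge\Bigl(1-\frac3{2e}-o(1)\Bigr)E[T_0]$$

*on every unimodal function, and the constant is best possible. For fixed $g$, every policy satisfies*

$$E[T_\pi]\ge\bigl(1-O(n^{-1/2}\log^3n)\bigr)E[T_{\mathrm m}]$$

*on every function of gap at most $g$.*

PROOF: The first claim is Theorem 5 with $\beta_1=1/(2e)+1-2/e$. The second follows from Theorem 4(a), because Theorem 5 gives $E[T_0]=O(E[T_{\mathrm m}])$. □

## 6 Conclusions

The value of remembering points across improvements depends on the mutation operator. For RLS on unimodal functions, the largest speedup stays at two, asymptotically, as long as the memory is subquadratic. It then rises in steps at the integer powers of $n$ and eventually becomes linear in $n$. For the (1+1) EA with standard mutation, the short-term memory of Sung and Yuen is already asymptotically optimal on every function of bounded gap.

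Some questions remain. At the transitions $M=\Theta(n^k)$ with $k\ge2$, Theorem 2 places $\rho_n(M)$ asymptotically between $c_k$ and $c_{k-1}$ but does not give its limit. A factor $\log^3n$ separates Theorems 3 and 4(a). Our proofs also use strict acceptance, and they do not cover algorithms that use the memory to change the mutation operator.
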